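# Sharp Dependence on the Dimension in Robust Certification for Laplace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thorpe and Wang certified that Laplace learning on a geometric graph with length scale $\varepsilon$ and label rate $\beta$ withstands feature perturbations of size $c\sqrt\beta\,\varepsilon$. Their constants depend on the dimension $d$. We determine the worst-case robustness radius up to absolute constants. For large samples and a tolerance $\delta$, it is of order
$$\min\Big\{\frac{\delta\Lambda}{d},\ \varepsilon\sqrt{\frac{\Lambda}{d}},\ \varepsilon\Big\},\qquad \Lambda=\log\frac{\delta\sqrt\beta}{\varepsilon}.$$
The upper bound comes from explicit attacks, which succeed already with $O(\beta^{-1}\log N)$ neighbors per node. The matching certificate holds against all attacks. In particular, Laplace learning can amplify a perturbation by a factor of order $d$, whereas the nearest neighbor rule amplifies it by at most a constant.

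**Keywords:** Graph Laplacian; Semi-supervised learning; Robust certification; High dimension

## 1 Introduction

Let $x_1,\dots,x_N\in\mathbb R^d$ be feature vectors, of which those with $i\in Z_N$ carry a label $\ell(x_i)$. Join two points when their distance is at most $\varepsilon$. Laplace learning, or graph Laplacian (GL) regression (Zhu et al., 2003), solves
$$\text{minimize }\sum_{i,j}\mathbb 1_{|x_i-x_j|\le\varepsilon}\,(u_i-u_j)^2\quad\text{subject to }u_i=\ell(x_i)\text{ for }i\in Z_N.\tag{1}$$
The GL classifier thresholds $u$ at $1/2$.

An adversary moves every feature vector by at most $r$, and the graph is then rebuilt. The robustness radius $\mathcal R_\delta$ is the least $r$ that allows some prediction to change by more than $\delta$. For random data labeled at rate $\beta\ge\varepsilon^2$, Thorpe and Wang (2021) proved that, with high probability,
$$\mathcal R_\delta\ge c\sqrt\beta\,\varepsilon\qquad\text{for}\qquad\delta=\frac{C\varepsilon}{\sqrt\beta}\log\frac{\sqrt\beta}{\varepsilon}.\tag{2}$$
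The constants in (2) depend on $d$ in an unspecified way. Adversarial examples are mainly a concern in high dimension, so the meaning of such a certificate rests on this dependence. We ask how good it can be.

### 1.1 Our Contribution

Define
$$\Lambda=\log\frac{\delta\sqrt\beta}{\varepsilon},\qquad r_*=\min\Big\{\frac{\delta\Lambda}{d},\ \varepsilon\sqrt{\frac\Lambda d},\ \varepsilon\Big\}.\tag{3}$$
We show that, for large samples, the worst-case radius over 1-Lipschitz label functions lies between two absolute multiples of $r_*$. Table 1 lists the results for uniform data with mean degree $k$.

**Table 1.** High probability bounds on the robustness radius. A subscript $d$ marks dependence on the dimension.

| Method | Bound | Neighbors needed | Reference |
|---|---|---|---|
| GL | $\mathcal R_\delta\ge c_d\sqrt\beta\,\varepsilon$, with $\delta$ as in (2) | $k\beta\ge C_d\log N$ | Thorpe and Wang (2021) |
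| GL | $\mathcal R_\delta\le80\,r_*$, for an explicit $\ell$ | $k\beta\ge C\log N$ | Theorem 2 |
| GL | $\mathcal R_\delta\ge c\,r_*$, for every $\ell$ | $k\beta\ge(Cd)^d\log N$ | Theorem 4 |
| Nearest neighbor | $\mathcal R_\delta\ge\delta/8$ | $k\beta\ge C\log N$ | Remark 7 |

For example, take $\beta=1/2$ and $d$ large. Until it reaches a constant, the worst-case error after an attack of size $r$ behaves as follows.

- It is $O(\varepsilon)$ for $r\le\varepsilon/d$.
- It is of order $rd/\log(rd/\varepsilon)$ for $C\varepsilon/d\le r\le c\varepsilon\sqrt{(\log d)/d}$.
- It is $\varepsilon\exp(\Theta(dr^2/\varepsilon^2))$ for $C\varepsilon\sqrt{(\log d)/d}\le r\le c\varepsilon$.

The attacks are simple. One slightly contracts the unlabeled points in a ball, and another rounds a few of their coordinates. Most of the work goes into showing that no attack does better.

### 1.2 Additional Related Works

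Calder et al. (2020) used random walks to prove the clean error rate $\varepsilon/\sqrt\beta$, up to a logarithm, and (2) rests on their result. Nadler et al. (2009) observed that Laplace learning degenerates when unlabeled points overwhelm the labels. Our attacks create this situation locally. The notion of robustness radius goes back to Wang et al. (2018). Mai and Couillet (2020) study Laplacian regularization in high dimension without an adversary.

Stability of the Laplacian spectrum under arbitrary bounded displacements is studied by Burago et al. (2019), Divol (2026), and Ageev and Aizenbud (2026). The last of these, following García Trillos et al. (2019), brackets the perturbed graph between clean graphs with length scales $\varepsilon\pm2r$. The degrees of those two graphs differ by a factor $e^{\Theta(dr/\varepsilon)}$. Such a comparison is therefore uniform in $d$ only for $r=O(\varepsilon/d)$, while our certificate has to reach much larger radii.

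We borrow several standard tools. Transport maps from a density to a point cloud are used as in García Trillos and Slepčev (2016). The passage from a Faber–Krahn inequality to heat kernel decay follows Nash (1958) and Grigor'yan (1994). Exponential weights are used as in Davies (1987).

### 1.3 Organization

Section 2 states the assumptions and results, and Section 3 lists what remains open. All proofs are in Appendix A.

### 1.4 Notation

From now on $c$ and $C$ denote positive **absolute** constants, which may change between occurrences. Numbered constants are also absolute. The ball $B(x,t)$ is closed, and $\omega_j$ is the volume of the unit ball in $\mathbb R^j$.

## 2 Main Theory

### 2.1 Preliminaries and Assumptions

Let $C_0$ be a sufficiently large absolute constant.

- **(A1)** $d\ge2$, and $\Omega\subset\mathbb R^d$ is open and bounded.
- **(A2)** The $x_i$ are i.i.d. with a density $\rho\ge\rho_{\min}>0$ on $\Omega$. Moreover $\rho(x)\le2\rho(y)$ for $x,y\in\Omega$ with $|x-y|\le\delta$.
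- **(A3)** Each point is labeled independently with probability $\beta\in(0,\frac12]$. The function $\ell:\Omega\to[0,1]$ is 1-Lipschitz.
- **(A4)** The tolerance satisfies $\displaystyle C_0\frac{\varepsilon}{\sqrt\beta}\log\Big(e+\frac1{\beta d}\Big)\le\delta\le\frac1{20}$.

For $\beta\ge1/d$, the lower bound in (A4) is a constant multiple of the clean rate $\varepsilon/\sqrt\beta$. As in Thorpe and Wang (2021), predictions are compared away from the boundary. We use
$$\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge2\delta\log(1/\delta)\}.$$
When $\rho$ is constant we write $k=N\rho\,\omega_d\varepsilon^d$.

**Definition 1 ($\delta$-Robustness Radius).** An $r$-attack is a choice of points $\hat x_i\in B(x_i,r)$, which may depend on all the data. Let $\hat u$ solve (1) on the graph of the $\hat x_i$, with the original labels $\ell(x_i)$. Then $\mathcal R_\delta$ is the infimum of those $r$ for which some $r$-attack allows $|\hat u_i-u_i|>\delta$ at some $x_i\in\Omega'$.

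Problem (1) has several minimizers if a component of the graph has no label. Our theorems hold for every choice of minimizers.

### 2.2 Robustness of Laplace Learning in High Dimension

**Theorem 2 (Attacks on GL-based Regression).** Assume (A1–A4) with $\rho$ constant. Let $B(x_0,20\delta)\subset\Omega'$ and $\ell(x)=\min\{|x-x_0|,\frac12\}$. With probability at least $1-CNe^{-ck\beta}$,
$$\mathcal R_\delta\le80\,r_*.$$
The attack applies one fixed map to the unlabeled points and another to the labeled points. If $\Lambda\le d/16$, it moves no labeled point.

**Corollary 3.** On the same event, the following holds for at least one $t\in\{3\delta,7\delta\}$. With label function $\ell+\frac12-t$, the attack makes the GL classifier err at a point that it classified correctly before. This point lies at distance at least $2\delta$ from the true decision boundary.

**Theorem 4 (Matching Certificate).** There is an absolute $c_0>0$ with the following property. Assume (A1–A4). With probability at least
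$$1-3N\exp\Big(-\tfrac18\rho_{\min}\,(c_0d^{-3/2})^d\,N\beta\varepsilon^d\Big),$$
every attack of size $r\le c_0r_*$ satisfies $\max_{x_i\in\Omega'}|\hat u_i-\ell(x_i)|\le\delta/2$. In particular, $\mathcal R_\delta\ge c_0r_*$.

At the smallest radii a logarithmic number of neighbors is enough.

**Proposition 5.** Assume (A1–A4) with $\rho$ constant and $\delta\ge820\,\varepsilon/\beta$. Then $\mathcal R_\delta\ge\varepsilon/(4d)$ with probability at least $1-CNe^{-ck\beta}$.

**Remark 6.** Let $\beta\ge1/d$, and let $\delta$ be a large constant multiple of $\varepsilon/\sqrt\beta$. Then $r_*$ is of order $\varepsilon/(d\sqrt\beta)$. For a constant label rate, Theorem 2 and Proposition 5 give a worst-case radius of order $\varepsilon/d$ as soon as $k\ge C\log N$. So at this tolerance, the constant in front of $\sqrt\beta\,\varepsilon$ in any certificate must decay like $1/d$.

In the other direction, for $\beta\le1/d$ we have $r_*\ge\varepsilon/\sqrt d$, which exceeds $\sqrt\beta\,\varepsilon$ by an unbounded factor as $\beta d\to0$.

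**Remark 7.** Consider the rule that copies the nearest label. For uniform data, with probability at least $1-Ne^{-k\beta/2}$, every data point of $\Omega'$ has a label within distance $\varepsilon$. After an $r$-attack, its nearest label comes from a point that was originally within $\varepsilon+4r$. The prediction changes by at most $2\varepsilon+4r$, so this rule has radius at least $\delta/8$. On the data of Theorem 2, it is more robust than Laplace learning by a factor of at least $d/(640\Lambda)$.

**Remark 8.** The sample size in Theorem 4 must depend on $d$. For uniform data, a given unlabeled point has no other point within $\varepsilon(2k)^{-1/d}$ with probability at least $1/2$. Pushing the other points away by $\varepsilon\log(2k)/d$ then isolates it and leaves its value arbitrary. A certificate at radius $r$ therefore requires $k\ge\frac12e^{rd/\varepsilon}$.

The idea behind Theorem 4 is that most edges are nearly orthogonal to the displacements of their endpoints. The adversary can still change some degrees by a factor $e^{\Theta(dr/\varepsilon)}$. We show that the adjacency operator has a very small norm on the set where this happens. A random walk cannot stay in that set, and outside it the walk finds labels at a sufficient rate.

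## 3 Conclusions

For large samples, (3) gives the worst-case robustness radius of Laplace learning jointly in the dimension, length scale, label rate and tolerance. Three questions remain:

- Can the logarithm in (A4) be removed when $\beta\ll1/d$?
- What is the radius for all tolerances when $k$ is subexponential in $d$?
- What changes for other kernels and for $k$-nearest neighbor graphs? We have treated only the indicator kernel.

## Appendix A. Proofs of the Main Results

Section A.1 reduces error bounds to a hitting estimate. Section A.2 proves Theorem 2, Corollary 3 and Proposition 5. Sections A.3–A.5 prove Theorem 4.

### A.1 Reduction to a Hitting Estimate

Given an attack, consider the walk that moves from $i$ to a uniformly chosen $j$ with $|\hat x_j-\hat x_i|\le\varepsilon$, where $j=i$ is allowed. Every minimizer $\hat u$ is harmonic for this walk at the unlabeled nodes. Call $i$ *anchored* if, with probability at least $1/2$, the walk from $i$ reaches a labeled node without leaving $B(\hat x_i,\delta/20)$.

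**Lemma 9.** Let $r\le\varepsilon$, and suppose every $i$ with $\operatorname{dist}(x_i,\partial\Omega)\ge2\delta$ is anchored. Then $|\hat u_i-\ell(x_i)|\le\delta/2$ for all $x_i\in\Omega'$.

*Proof.* The component of $i$ contains a label, so $\hat u_i$ is the expectation of the first label reached. Cut the walk into stages. A stage ends when the walk reaches a label or gets farther than $\delta/20$ from where the stage began. Since $\varepsilon\le\delta/40$, a stage displaces the walk by at most $\delta/10$.

Put $n=\lceil\log_2(4/\delta)\rceil$. Then $n\delta/10+2\varepsilon\le2\delta\log(1/\delta)-2\delta$, so the first $n$ stages start at anchored nodes. For $j\le n$, more than $j$ stages are therefore needed with probability at most $2^{-j}$. By (A3),
$$|\hat u_i-\ell(x_i)|\le2\cdot\frac\delta{10}+2\varepsilon+2^{-n}\le\frac\delta2.\qquad\square$$

From here on, lengths are measured in units of $\varepsilon$. The values of $\ell$, $u$ and $\hat u$ are not rescaled. Put $\Delta=\delta/\varepsilon$, so that
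$$\beta\Delta^2=e^{2\Lambda},\qquad\Delta\ge e^\Lambda\ge C_0.$$

### A.2 The Attacks

In this section $\rho$ is constant. We may assume $k\beta\ge1$, since otherwise the probability bounds are trivial. Call an event *likely* if it fails with probability at most $CN^2e^{-ck\beta}$. Taking a square root turns this into a bound $CNe^{-ck\beta}$. Each likely event below is obtained by conditioning on one or two points, applying Bernstein's inequality to the others, and taking a union bound.

**Lemma 10.** It is likely that $|u_i-\ell(x_i)|\le\delta/2$ for all $x_i\in\Omega'$.

*Proof.* It is likely that every $j$ with $B(x_j,1)\subset\Omega$ has between $k/4$ and $3k$ neighbors, that at least $k\beta/4$ of them are labeled, and that
$$\sum_{l:\,|x_l-x_j|\le1}(x_l-x_j)\cdot\frac{x_j-x_i}{|x_j-x_i|}\le k\sqrt\beta\qquad\text{for all }i\ne j.$$
Indeed, the term $l=i$ is nonpositive. The other terms are independent, centered and bounded by 1, with total variance at most $k$.

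Let $\operatorname{dist}(x_i,\partial\Omega)\ge2\Delta$ and $L=\Delta/20$. Inside $B(x_i,L)$, each step reaches a label with probability at least $\beta/12$. Each step also increases the squared distance to $x_i$ by at most $1+8L\sqrt\beta$ in expectation. By optional stopping, the walk leaves the ball no later than it reaches a label with probability at most $12(1+8L\sqrt\beta)/(\beta L^2)$. This is at most $1/2$, because $L\sqrt\beta=e^\Lambda/20$ is large. Now apply Lemma 9. $\square$

**Proof of Proposition 5.** Let $r=1/(4d)$. Then $(1-2r)^d\ge\frac12$ and $(1+2r)^d\le2$. So it is likely that every $x_j$ with $B(x_j,2)\subset\Omega$ has at least $k\beta/8$ labeled points within $1-2r$, and at most $5k$ points within $1+2r$.

After any $r$-attack, a step from such a node reaches a label with probability at least $\beta/40$. Since $\Delta/20\ge\lceil40/\beta\rceil$, the hypothesis of Lemma 9 holds for every $r$-attack, including the trivial one. $\square$

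**Proof of Theorem 2 and Corollary 3.** Take $x_0=0$, $R=10\Delta$ and $m=\lceil3\Lambda\rceil\le4\Lambda$. Only points of $B(0,2R)$ are moved, in one of three ways.

1. *Contraction*, for $m\le d/4$. Each unlabeled $x$ goes to $(1-m/d)x$. The size of this attack is at most $80\Delta\Lambda/d$.
2. *Rounding*, for $m\le d/4$. The first $m$ coordinates of each unlabeled point are rounded to the nearest multiple of $h=10/\sqrt d$. The size is at most $5\sqrt{m/d}\le10\sqrt{\Lambda/d}$.
3. *Separation*, for $m>d/4$. The first coordinate is rounded to $4\mathbb Z$ for unlabeled points, and to $2+4\mathbb Z$ for labeled points. The size is at most $2$, and in this case $r_*\ge1/4$.

One of the available attacks thus has size at most $80r_*$.

*Claim.* For each of these attacks, the following is likely. From any unlabeled node in $B(0,R)$, the walk exits $B(0,R)$ through unlabeled nodes with probability at least $3/4$.

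Fix an unlabeled $i$ with $|\hat x_i|\le R$. Let $n$ be the conditional mean number of its other unlabeled neighbors, and let $z=\hat x_j-\hat x_i$ for such a neighbor $j$. In all three cases the law of $z$ is symmetric.

Contraction multiplies the density of unlabeled points in $B(0,R+1)$ by $(1-m/d)^{-d}\ge e^m$. For rounding, we count only the $(d-m)$-dimensional slice through $\hat x_i$. This shows that the unlabeled mass of $B(\hat x_i,1)$ is multiplied by at least
$$h^m\frac{\omega_{d-m}}{\omega_d}\ge\Big(h\sqrt{d/(4\pi)}\Big)^m\ge e^m.$$
Here we used $\omega_j/\omega_{j-1}=\int_{-1}^1(1-t^2)^{(j-1)/2}dt\le\sqrt{2\pi/(j-1)}$. So $n\ge ke^m/4$ in the first two cases. In both, $\mathbb E|z|^2\ge1/2$, because $z$ is a mixture of uniform laws on affine slices of the unit ball of dimension at least two.

Sum $|\hat x_j|^2-|\hat x_i|^2-\frac14$ over the unlabeled neighbors $j\ne i$. The terms are bounded by $3R$, and the sum has mean at least $n/4$ and variance at most $9R^2n$. It is therefore at least $n/8\ge1/4$, except with probability $e^{-cn/R^2}\le e^{-ck\beta}$. It is also likely that every such $i$ has at least $n/2$ unlabeled neighbors and at most $2k\beta$ labeled ones.

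Let $Y_t$ be the position of the walk on the unlabeled subgraph. On these events, $|Y_t|^2-t/4$ is a submartingale until $Y_t$ exits $B(0,R)$. The mean exit time is thus at most $4(R+1)^2\le5R^2$. The full walk can be coupled to follow $Y_t$ until it steps onto a label, which has probability at most $16\beta e^{-m}$ per step. So it meets a label first with probability at most
$$80\beta R^2e^{-m}\le8000\,e^{-\Lambda}\le\tfrac14.$$

For separation, $i$ has no labeled neighbor, and $n\ge k/4$ because $4\omega_{d-1}\ge\omega_d$. By the symmetry of $z$, it is likely that every such $i$ has a neighbor of larger norm. The walk then exits almost surely. This proves the claim.

It is likely that some unlabeled $i$ has $|x_i|\le1$, and hence $\ell(x_i)\le\delta$. Every exit node $j$ has $R-3\le|x_j|\le2R$, so $x_j\in\Omega'$ and $\ell(x_j)\ge9\delta$. All labels are nonnegative. By the claim and optional stopping, one of the following holds:

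- some exit node has $\hat u_j<7\delta$, although $\ell(x_j)\ge9\delta$;
- $\hat u_i\ge\frac34\cdot7\delta>3\delta$, although $\ell(x_i)\le\delta$.

By Lemma 10, a prediction has changed by more than $\delta$ in either case. Adding a constant to $\ell$ adds it to $u$ and $\hat u$. The two cases therefore give Corollary 3 with $t=7\delta$ and $t=3\delta$, respectively. $\square$

### A.3 Operator Bounds for Perturbed Data

Normalize Lebesgue measure $dx$ so that a ball of radius $t$ has measure $t^d$. Sections A.3 and A.4 work in the following deterministic setting.

Let $V\subset\mathbb R^d$ be locally finite. Let $\nu$ give finite positive mass to each point of $V$, and let $\lambda$ be a measure with $\beta\lambda\le\nu$. They represent all points and the labeled points. For $0<a\le\frac12$, call $(\nu,\lambda)$ *$a$-regular* if there are measurable maps $\Phi(x)=x+\xi(x)$ and $\Psi(x)=x+\zeta(x)$ from $\mathbb R^d$ to $V$ such that
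$$|\xi|,|\zeta|\le a,\qquad\tfrac14\Phi_\#dx\le\nu\le4\,\Phi_\#dx,\qquad\lambda\ge\tfrac14\Psi_\#dx.$$
Assume this, and put
$$\alpha=da^2,\qquad q=1+\alpha,\qquad D(x)=\nu(B(x,1)),\qquad p(x)=\lambda(B(x,1)).$$
Comparing with balls whose radii differ by $a$ gives
$$e^{-2d}\le D\le e^{2d},\qquad p\ge e^{-2d},\qquad\nu(B(x,L))\le(3L)^d\quad(L\ge1).\tag{4}$$
The set of nodes with distorted degrees is
$$\Sigma_s=\{x\in V:\ D(x)>e^s\ \text{ or }\ \min(D(x),p(x))<e^{-s}\}.$$

We identify kernels with operators on $L^2(\nu)$. Let
$$K(x,y)=\mathbb 1_{|x-y|\le1},\qquad S(x,y)=\frac{K(x,y)}{\sqrt{D(x)D(y)}}.$$
The Schur test with the function $\sqrt D$ gives $\|S\|\le1$. A subscript $w\in\mathbb R^d$ means that the kernel is multiplied by $e^{w\cdot(x-y)}$.

We compare $K$ with the following uniformly log-concave function, which has bounded mass:
$$H(z)=\exp\Big(-\tfrac d4(|z|^2-1)-\tfrac{3d}4(|z|^2-1)_+\Big)\ \ge\ e^{-d(|z|^2-1)_+}.$$

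**Lemma 11.** For $0\le\gamma\le d/8$ and $w\in\mathbb R^d$,
$$\int H(z)\,e^{-\gamma|z|^2+w\cdot z}\,dz\le5\,e^{-\gamma+|w|^2/d}.$$
If $Z,Z'$ are independent with density proportional to $H$, then
$$\mathbb E\,e^{w\cdot Z}\le e^{|w|^2/d},\qquad\mathbb E\big[e^{w\cdot(Z+Z')}\,\big|\,Z-Z'\big]\le e^{2|w|^2/d}.$$

*Proof.* Since $1-t^2\le-2\log t$, the function $H(z)e^{\gamma(1-|z|^2)}$ is at most $|z|^{-3d/4}$ inside the unit ball and at most $|z|^{-2d}$ outside. These bounds integrate to 4 and 1.

Suppose $Y$ has density $e^{-U}$, with $U(y)-\kappa|y|^2/2$ convex. The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}(w\cdot Y)\le|w|^2/\kappa$. It applies equally to all exponential tilts of $Y$. If $U$ is even, integrating twice yields $\mathbb Ee^{w\cdot Y}\le e^{|w|^2/(2\kappa)}$.

Use this with $\kappa=d/2$ for the density proportional to $He^{-\gamma|z|^2}$. Given $Z-Z'=v$, the density of $Z+Z'$ at $y$ is proportional to $H(\frac{y+v}2)H(\frac{y-v}2)$. It is even in $y$, and we may take $\kappa=d/4$. $\square$

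**Lemma 12.** The following bounds hold, and they also hold with $S$ in place of $K$.

- (a) $\|K_w\|\le\exp(Cq+C|w|^2/d)$.
- (b) $\|\mathbb 1_AK\mathbb 1_A\|\le\exp(Cq-cd/L^2)$ whenever $L\ge1$ and $\nu(A)\le L^d$.
- (c) $\|\mathbb 1_{\Sigma_s}K\|\le\exp(-cs^2/\alpha)$ whenever $s\ge C_1q$.

*Proof.* It suffices to test against $f,g\ge0$. Put $F=f\circ\Phi$ and $G=g\circ\Phi$. Their norms in $L^2(dx)$ are at most $2\|f\|$ and $2\|g\|$.

If $|z+h|\le1$, then $|z|^2-1\le2|h\cdot z|$. Hence
$$K(\Phi(x),\Phi(x+z))\le H(z)\,e^{E(x,z)},\qquad E(x,z)=2d|\xi(x)\cdot z|+2d|\xi(x+z)\cdot z|.\tag{5}$$
By the Cauchy–Schwarz inequality, for $\varphi,\psi\ge0$,
$$\iint F(x)G(x+z)\varphi(x,z)\psi(x+z,z)\,dx\,dz\le\|F\|\|G\|\sup_x\|\varphi(x,\cdot)\|_2\,\sup_y\|\psi(y,\cdot)\|_2.\tag{6}$$

*Part (a).* We have $w\cdot(\Phi(x)-\Phi(x+z))\le-w\cdot z+2a|w|$ and $2a|w|\le\alpha+|w|^2/d$. Apply (5), and then (6) with
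$$\varphi(x,z)=H^{1/2}e^{-w\cdot z+2d|\xi(x)\cdot z|},\qquad\psi(y,z)=H^{1/2}e^{2d|\xi(y)\cdot z|}.$$
Lemma 11 and $e^{|t|}\le e^t+e^{-t}$ bound both suprema by $\exp(Cq+C|w|^2/d)$.

*Part (b).* Let $f,g$ vanish outside $A$. By (5),
$$\langle f,Kg\rangle\le16\Big(\iint F(x)G(x+z)H\Big)^{1/2}\Big(\iint F(x)G(x+z)He^{2E}\Big)^{1/2}.$$
As in (a), the second integral is at most $e^{Cq}\|F\|\|G\|$.

The function $H$ is symmetric decreasing. By Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), the first integral does not decrease when $F$ and $G$ are replaced by their symmetric decreasing rearrangements. These vanish outside $B(0,2L)$, since $\Phi^{-1}(A)$ has measure at most $4L^d$. For $|x|,|y|\le2L$ take
$$\varphi(x,z)=H^{1/2}e^{-\gamma|z|^2/2-\gamma x\cdot z},\qquad\psi(y,z)=H^{1/2}e^{-\gamma|z|^2/2+\gamma y\cdot z},\qquad\gamma=\frac d{32L^2}.$$
Then $\varphi(x,z)\psi(x+z,z)=H(z)$. By (6) and Lemma 11, the first integral is at most
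$$5e^{-\gamma+16\gamma^2L^2/d}\|F\|\|G\|=5e^{-d/(64L^2)}\|F\|\|G\|.$$

*Part (c).* By (4) we may assume $s<2d$. Let $C_1\ge32$ and $\theta\ge2$. We first show that
$$\mathbb 1_{\Sigma_s}(\Phi(x))\le e^{s-\theta s/16}\sum_{\chi\in\{\xi,\zeta\}}\sum_\pm\int H(z)\,e^{\pm\theta d\,(\chi(x+z)-\xi(x))\cdot z}\,dz.\tag{7}$$

Suppose $p(\Phi(x))<e^{-s}$, and put $h=\zeta(x+z)-\xi(x)$. The set $\{z:|z+h|\le1\}$ has measure at most $4e^{-s}$. The ball $\{|z|^2\le e^{-s/d}\}$ has measure $e^{-s/2}\ge5e^{-s}$. So $|z+h|>1$ on a subset of this ball of measure at least $e^{-s}$. On that subset $H\ge1$ and
$$2h\cdot z\ge1-e^{-s/d}-4a^2\ge\frac s{4d}-\frac s{8d}.$$
This gives (7). The case $D(\Phi(x))<e^{-s}$ is the same, with $\xi$ in place of $\zeta$.

Suppose $D(\Phi(x))>e^s$, and put $h=\xi(x+z)-\xi(x)$. The set $\{z:|z+h|\le1\}$ has measure at least $e^s/4\ge e^{s/2}+1$. So it has a subset of measure at least 1 on which $|z|^2\ge e^{s/d}$. There
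$$d|h\cdot z|\ge\tfrac d2(|z|^2-1)\ge\tfrac s2,\qquad H(z)\ge e^{-2d|h\cdot z|}.$$
Thus $He^{\theta d|h\cdot z|}\ge e^{(\theta-2)s/2}$ on that subset, and (7) follows again.

Let $Z,Z_1,Z_2$ be independent with density proportional to $H$. Expand the square in $\|\mathbb 1_{\Sigma_s}Kf\|^2$ and use (5) and (7). This gives
$$\|\mathbb 1_{\Sigma_s}Kf\|^2\le Ce^{s-\theta s/16}\sum_{\chi,\pm}\int\mathbb E\big[F(x+Z_1)e^{E_1}\,F(x+Z_2)e^{E_2}\big]dx,$$
where
$$\begin{aligned}E_1={}&\pm\frac{\theta d}2\Big[\chi(x+Z)\cdot(Z+Z_1)-\chi(x+Z)\cdot Z_2-\xi(x)\cdot Z\Big]\\&+2d|\xi(x+Z_1)\cdot Z_1|+2d|\xi(x)\cdot Z_2|,\end{aligned}$$
and $E_2$ is obtained by exchanging $Z_1$ and $Z_2$. Indeed,
$$E_1+E_2=\pm\theta d\,(\chi(x+Z)-\xi(x))\cdot Z+E(x,Z_1)+E(x,Z_2).$$
By Cauchy–Schwarz and symmetry, each integral is at most $\int\mathbb E[F(x+Z_1)^2e^{2E_1}]\,dx$.

Substitute $x=y-Z_1$ and fix $y$. The five inner products in $E_1$ become
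$$\chi(y+Z-Z_1)\cdot(Z+Z_1),\quad\chi(y+Z-Z_1)\cdot Z_2,\quad\xi(y-Z_1)\cdot Z,\quad\xi(y)\cdot Z_1,\quad\xi(y-Z_1)\cdot Z_2.$$
Each left factor has length at most $a$. In the first product it is a function of $Z-Z_1$. In the other four it is independent of the right factor. Lemma 11 therefore applies to each product, and Hölder's inequality gives $\mathbb Ee^{2E_1}\le2e^{C'\theta^2\alpha}$ with $C'$ absolute. Hence
$$\|\mathbb 1_{\Sigma_s}K\|^2\le C\exp\big(s-\theta s/16+C'\theta^2\alpha\big).$$
Take $\theta=s/(32C'\alpha)$, which is at least 2 when $C_1$ is large. Since $s^2/\alpha\ge C_1s\ge C_1^2$, we obtain (c).

*Passage to $S$.* For nonnegative kernels $P,P'$ and pointwise powers, Hölder's inequality gives
$$\|P^\gamma P'^{\,1-\gamma}\|\le\|P\|^\gamma\|P'\|^{1-\gamma},\qquad0\le\gamma\le1.\tag{8}$$
Let $J(x,y)=K(x,y)/(D(x)D(y))$. Choose $s_0=Cq$ so large that the bound in (c) is at most $e^{-3s}$ for all $s\ge s_0$. The arithmetic–geometric mean inequality and a decomposition of $D^{-2}$ into level sets give
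$$\|J\|\le\|D^{-2}K\|\le e^{2s_0}\|K\|+\sum_{j\ge0}e^{2(s_0+j+1)}\|\mathbb 1_{\Sigma_{s_0+j}}K\|\le e^{Cq}.$$
Pointwise, $S=\sqrt{JK}$. Apply (8) with $\gamma=\frac12$ and $P=J$, taking $P'$ to be $K_{2w}$, $\mathbb 1_AK\mathbb 1_A$ and $\mathbb 1_{\Sigma_s}K$ in turn. In the last case the factor $e^{Cq}$ is absorbed by increasing $C_1$, since $s^2/\alpha\ge C_1^2q$. $\square$

### A.4 The Perturbed Random Walk

Let $X_t$ be the chain on $V$ that moves from $x$ to $y$ with probability $K(x,y)\nu(y)/D(x)$. Translate so that $X_0=0\in V$. Write $\mathbb P(X_t=y)=f_t(y)\sqrt{D(y)}\,\nu(y)$, so that $f_{t+1}=Sf_t$. For a large absolute constant $C_2$, put
$$b_t=1+\frac{qt}d,\qquad g_t=1+\log b_t,\qquad\kappa_t=\min\{b_t,e^{C_2q}\}.$$
Below, $(S_w)^j$ denotes an operator power.

**Lemma 13.** For $t\ge1$ and $0\le j\le t$,
$$\|f_t\|^2\le(Cb_t/t)^{d/2},\qquad\|(S_w)^j\|\le\exp\big(Cd+C\kappa_t\,t|w|^2/d\big).$$

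*Proof.* Put $n_t=\|f_t\|$ and $R_t=e^5n_t^{-2/d}$. By (4), $\|f_t\|_{L^1(\nu)}\le e^d$ and $n_1^2\le e^{4d}$. The sequence $n_t$ is nonincreasing, so $R_t\ge1$.

The set $A=\{f_t+f_{t+1}>e^{-3d}n_{t+1}^2\}$ has $\nu(A)\le R_{t+1}^d$. Outside $A$, both $f_t$ and $f_{t+1}$ have $L^2$ norm at most $e^{-d}n_{t+1}$. Since $n_{t+1}^2=\langle f_{t+1},Sf_t\rangle$, Lemma 12(b) gives
$$\frac{n_{t+1}}{n_t}\le\|\mathbb 1_AS\mathbb 1_A\|+2e^{-d}\le\exp\big(Cq-cd/R_{t+1}^2\big),$$
where we may take $c\le\frac14$. Raise this to the power $4/d$ and use $e^{-v}\le1-v/2$ on $[0,1]$. The result is
$$R_{t+1}^2\ge e^{-4Cq/d}R_t^2+2c.$$
Iterating gives $R_t^2\ge c\min\{t,d/q\}\ge ct/b_t$, which is the first bound.

For the second bound, we have
$$\|S_w\|\le\exp\big(C|w|\sqrt{q/d}+C|w|^2/d\big).$$
For $|w|^2\ge qd$ this follows from Lemma 12(a). For smaller $w$, apply (8) to $S$ and $S_{w_0}$, where $w_0$ has the direction of $w$ and $|w_0|^2=qd$. Since $t|w|\sqrt{q/d}\le d+(qt/d)\,t|w|^2/d$, the bound holds with $b_t$ in place of $\kappa_t$.

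It remains to prove it with $e^{C_2q}$ in place of $\kappa_t$. For $|w|^2\ge d$, this again follows from Lemma 12(a). Otherwise write $w=\gamma w_0$ with $|w_0|^2=d$ and $0\le\gamma\le1$. The symmetric part of $S_w$ has kernel
$$S\cosh(w\cdot(x-y))\le S+\gamma^2S\cosh(w_0\cdot(x-y)).$$
Because $S_w$ has a nonnegative kernel, every complex $f$ of unit norm satisfies
$$|\langle f,S_wf\rangle|\le\langle|f|,S_w|f|\rangle\le1+e^{Cq}|w|^2/d.$$
Berger's power inequality (Pearcy, 1966) implies that an operator $P$ with numerical radius at most $\varrho$ satisfies $\|P^j\|\le2\varrho^j$. This completes the proof. $\square$

Now *mark* each step of the chain that lands at $y$ with probability $\beta\lambda(y)/\nu(y)$, independently given the path. A marked step corresponds to reaching a label.

**Lemma 14.** There are absolute constants $M,C_3$ with the following property. Put $L_t=M\sqrt{\kappa_tg_t\,t}$. Let $T\ge4$ be a power of two, and suppose some $s$ satisfies
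$$s\ge C_3q,\qquad s^2\ge C_3\alpha d/T,\qquad\beta e^{-2s}T\ge20.\tag{9}$$
Then, with probability at least $1/2$, the chain makes a marked step before leaving $B(0,L_T)$.

*Proof.* Let $\phi_t=\sqrt D\,\mathbb 1_{B(0,L_t+1)}$. Each of $b_t,\kappa_t,g_t$ is at most $e^{g_t}$. For even $t$, (4) and Lemma 13 therefore give
$$\|\phi_t\|\,\|f_{t/2}\|\le(CM^2b_t\kappa_tg_t)^{d/4}\le M^de^{Cdg_t}.\tag{10}$$
Also $t\le db_t\le e^{2dg_t}$.

*Step 1: the chain stays in the ball.* For $t=2,4,8,\dots$, let $\mathcal B_t$ be the event that $|X_{t/2}|\le L_{t/2}$ but $|X_j|>L_t$ for some $j\in(t/2,t]$. At the first such $j$ we have $|X_j|\le L_t+1$. We also have $|X_j-X_{t/2}|\ge L_t/4$, because $L_t\ge\sqrt2L_{t/2}$.

Fix a $\frac12$-net of the unit sphere with at most $5^d$ elements. Some $v$ in the net then satisfies $v\cdot(X_j-X_{t/2})\ge L_t/8$. For $w=\theta v$ with $\theta>0$,
$$\mathbb E\big[e^{w\cdot(X_j-X_{t/2})}\mathbb 1_{|X_j|\le L_t+1}\big]=\langle\phi_t,(S_w)^{j-t/2}f_{t/2}\rangle.$$
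Markov's inequality, (10) and Lemma 13 give
$$\mathbb P(\mathcal B_t)\le t\,5^dM^de^{Cdg_t}\inf_{\theta>0}e^{-\theta L_t/8+C\kappa_tt\theta^2/d}\le M^de^{(C-cM^2)dg_t}.$$
Fix $M$ so large that this is at most $e^{-8dg_t}\le t^{-4}$. Since $|X_1|\le L_1$, summing over $t$ yields $\mathbb P(\max_{j\le T}|X_j|>L_T)\le1/15$.

*Step 2: the chain spends time outside $\Sigma_s$.* Fix $T/4$ of the times in $(T/2,T]$. The probability that the chain is in $\Sigma_s$ at all these times, and that $|X_T|\le L_T$, is at most
$$\|\phi_T\|\,\|\mathbb 1_{\Sigma_s}S\|^{T/4}\,\|f_{T/2}\|.$$
Sum over the at most $2^T$ choices of times. By Lemma 12(c), (10) and $dg_T\le d+qT$, the sum is at most
$$\exp\big(C(d+qT)-cTs^2/\alpha\big).$$
By (9), $Ts^2/\alpha\ge C_3\max\{d,qT\}$. So the sum is at most $1/15$ when $C_3$ is large.

*Step 3: a step is marked.* Let $\mathcal G$ be the event that the chain stays in $B(0,L_T)$ up to time $T$ and is outside $\Sigma_s$ at $T/4$ or more of these times. Steps 1 and 2 give $\mathbb P(\mathcal G)\ge4/5$. Let $\tau$ be the time of the first marked step. Outside $\Sigma_s$ we have $p/D\ge e^{-2s}$, so
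$$1\ge\sum_{j=0}^T\mathbb P(\tau=j+1)=\sum_{j=0}^T\mathbb E\Big[\mathbb 1_{\tau>j}\frac{\beta p(X_j)}{D(X_j)}\Big]\ge\frac{\beta e^{-2s}T}4\,\mathbb P(\mathcal G,\ \tau>T).$$
Hence $\mathbb P(\mathcal G,\ \tau\le T)\ge3/5$. $\square$

### A.5 Proof of Theorem 4

We choose a small constant $c_1$, then a small $c_0\le\frac14$, and finally a large $C_0$.

*The good event.* Tile $\mathbb R^d$ by cubes of diameter $c_0/d$. Each cube inside $\Omega$ has probability at least $v=\rho_{\min}(c_0\varepsilon d^{-3/2})^d$, written in the original units. There are at most $1/v$ such cubes. We require that, in each of them, the number of points is between half and twice its mean, and the number of labeled points is at least half its mean.

By Chernoff's bounds this fails with probability at most $3v^{-1}e^{-N\beta v/8}$. If $Nv\ge1$, this gives the stated probability. If $Nv<1$, the stated bound is trivial.

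*Regularity.* Work on this event. Fix an attack of size $r\le c_0r_*$ and an unlabeled $i$ with $\operatorname{dist}(x_i,\partial\Omega)\ge2\Delta$. By Lemma 9, it suffices to show that $i$ is anchored. Put $a=2c_0r_*\le\frac12$. Since $r_*\ge1/d$, we have $a\ge r+c_0/d$.

Let $\rho$ now denote the density with respect to the normalized measure $dx$. For each data point $x_j$ in a cube $Q\subset B(x_i,\Delta)$, place $\nu$-mass $1/(N\rho(x_i))$ at $\hat x_j$. If $x_j$ is labeled, also place $\lambda$-mass $1/(\beta N\rho(x_i))$ there. By (A2), the points of $Q$ carry $\nu$-mass between $|Q|/4$ and $4|Q|$, and $\lambda$-mass at least $|Q|/4$.

Define $\Phi$ on $Q$ by dividing $Q$ into parts of equal measure, one for each of its data points, and sending each part to the corresponding $\hat x_j$. Define $\Psi$ in the same way from the labeled points. For every other cube $Q$, let both maps send $Q$ to its center, and place mass $|Q|$ there in both measures.

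The pair $(\nu,\lambda)$ is $a$-regular. All added atoms and all omitted perturbed points lie outside $B(x_i,\Delta-1)$. Inside $B(\hat x_i,\Delta/20)$, the marked chain therefore has the same law as the position of the graph walk, with marks at its visits to labeled nodes. It remains to satisfy (9) with $L_T\le\Delta/20$.

*Choice of parameters.* By (3),
$$\alpha\le4c_0^2\min\{\Delta^2\Lambda^2/d,\ \Lambda\}.$$
Since $\Lambda\ge\log C_0$, the ratio $q/\Lambda$ can be made as small as we wish. Take $s=\Lambda/8$, and let $T$ be the least power of two with
$$T\ge\max\{T_1,T_2\},\qquad T_1=\min\{c_1\Delta^2,\ d/q\},\qquad T_2=e^{\Lambda/2}/\beta.$$
Then $T\ge4$, $s\ge C_3q$ and $\beta e^{-2s}T\ge e^{\Lambda/4}\ge20$. Moreover,
$$\frac{\alpha d}T\le\max\Big\{\frac{4c_0^2\Lambda^2}{c_1},\ q^2\Big\}\le\frac{s^2}{C_3}.$$
So (9) holds.

If $T_1\ge T_2$, then $T\le2T_1$ and $b_T\le3$. Hence $L_T^2\le18M^2c_1\Delta^2\le(\Delta/20)^2$, by the choice of $c_1$.

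If $T_1<T_2$, then $T\le2T_2=2\Delta^2e^{-3\Lambda/2}$ and $\kappa_T\le e^{C_2q}\le e^{\Lambda/4}$. Also $b_T\le e^\Lambda(1+\frac1{\beta d})$, so (A4) gives
$$g_T\le1+\Lambda+\log\Big(1+\frac1{\beta d}\Big)\le2e^\Lambda.$$
Hence $L_T^2\le4M^2\Delta^2e^{-\Lambda/4}\le(\Delta/20)^2$, by the choice of $C_0$.

Lemma 14 now shows that $i$ is anchored. Lemma 9 gives $|\hat u_j-\ell(x_j)|\le\delta/2$ for all $x_j\in\Omega'$. The same bound holds for the trivial attack, so $|\hat u_j-u_j|\le\delta$ on $\Omega'$, and $\mathcal R_\delta\ge c_0r_*$. $\square$
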